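\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{mathtools}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclarePairedDelimiter\floor{\lfloor}{\rfloor}

\title{\LARGE \bf
A Short Convergence Proof of Dynamic Programming\\ for LTL Surrogate Reward
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Linear Temporal Logic (LTL) objectives on Markov Decision Processes (MDPs) are often replaced by a surrogate reward with two discount factors, so that policies can be evaluated by dynamic programming.
When one factor equals $1$, the update need not be a contraction.
Xuan and Wang proved that it still converges exponentially from the zero vector, by deleting the rejecting bottom components and estimating the row sums of a power of the remaining matrix.
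This work gives a shorter proof with the same constants, which neither reduces the state space nor estimates those row sums.
A single path shows that the first few updates collect a fixed fraction of the value function, and by linearity the same fraction is collected again and again.
The proof also gives a stronger conclusion: the bound holds for the relative error at every state.
\end{abstract}

\section{Introduction}

Planning tasks for autonomous systems, such as patrolling several regions while avoiding others, are commonly written in linear temporal logic (LTL)~\cite{pnueli}.
On a Markov decision process (MDP), model checking computes the probability of satisfying such a task by analyzing a graph and then solving a reachability problem~\cite{baier}.

Surrogate rewards avoid the graph analysis.
The reward of Bozkurt et al.~\cite{bozkurt} discounts accepting states by $\gamma_B$ and all other states by $\gamma$, and its value function approximates the satisfaction probability.
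Later works allow $\gamma=1$~\cite{voloshin,shao}, in which case the Bellman equation can have many solutions~\cite{unique}.
Xuan and Wang~\cite{xuanwang} showed that dynamic programming started at zero nevertheless converges to the value function at an explicit exponential rate.

Their proof is a multi-step contraction argument, of the kind used for stochastic shortest paths~\cite{ndp} and for reachability~\cite{haddad}.
A general theory of this kind for state-dependent discounting appears in~\cite{peng}.
Such arguments need an operator of spectral radius below one, whereas the update matrix here can have the eigenvalue $1$.
One must therefore remove the states responsible for this eigenvalue, check that they carry no error, and then show that mass is lost from every state that remains.

This work proves the theorem of~\cite{xuanwang} without that reduction.
The initial error is the value function $V$ itself, so it suffices to show that this one vector shrinks.
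After $N$ updates it has shrunk by exactly the $N$th iterate.
That iterate is a sum of nonnegative terms, and we bound it from below by keeping one of them.

The ingredients have precedents.
The shortest-path estimate is standard and also underlies~\cite{xuanwang,ndp,haddad}.
Splitting a value into a step-bounded part and a remainder is the basis of sound value iteration~\cite{quatmann}.
Deriving a geometric rate from the fact that one step gains a fixed fraction of the limit is familiar from relaxed dynamic programming~\cite{lincoln} and from monotone concave operators~\cite{du}.
Our contribution is the observation that, for the surrogate reward, this condition holds for a block of updates on the whole state space, and yields the constants of~\cite{xuanwang} directly.
The proof invokes none of these results.

\section{Preliminaries}

This section recalls the model and the surrogate reward, following the notation of~\cite{xuanwang}.
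Inequalities between vectors are entrywise, and $\mathbb{O}$ and $\mathbb{I}$ denote the all-zero and all-one vectors.

\subsection{MDPs with B\"uchi objectives}

\begin{definition}
An MDP with B\"uchi objective $\mathcal{M}=(S,A,P,s_{\mathrm{init}},B)$ has finite sets $S$ of states and $A$ of actions, transition probabilities $P(s,a,s')$, an initial state $s_{\mathrm{init}}$, and a set $B\subseteq S$ of accepting states.
States outside $B$ are called rejecting.
\end{definition}

The B\"uchi objective asks that $B$ be visited infinitely often.
An LTL planning problem takes this form after a product with a limit-deterministic B\"uchi automaton~\cite{sickert}.

\subsection{Policies and induced Markov chains}

A memoryless policy $\pi$ selects an allowed action at each state.
It induces a Markov chain with transition matrix $P_\pi(s,s')=P(s,\pi(s),s')$.
We fix $\pi$ throughout.
A path $\sigma=s_0s_1\cdots$ is a state sequence whose transitions have positive probability.
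We write $\mathbb{P}_\pi(s,B)$ for the probability that the chain started at $s$ satisfies the B\"uchi objective.

\begin{definition}\label{def:constants}
A bottom strongly connected component (BSCC) is a communicating class that the chain cannot leave.
It is rejecting if it is disjoint from $B$.
Let $n'$ be the number of rejecting states that lie in no rejecting BSCC, and let $\varepsilon\in(0,1]$ be a lower bound on the positive entries of $P_\pi$.
\end{definition}

We need BSCCs only because the bound of~\cite{xuanwang} is stated in terms of $n'$.

\subsection{Surrogate reward and its value function}

For $0<\gamma_B<\gamma\le 1$, the reward $R$ and the discount $\Gamma$ of~\cite{bozkurt} are
\begin{align}\label{eqn:surrogate}
\big(R(s),\Gamma(s)\big):=
\begin{cases}
(1-\gamma_B,\ \gamma_B) & s\in B,\\
(0,\ \gamma) & s\notin B.
\end{cases}
\end{align}
The return of a path and the value function are
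\begin{align}
G(\sigma)&:=\sum_{i=0}^{\infty}R(s_i)\prod_{j=0}^{i-1}\Gamma(s_j),\label{eqn:return}\\
V(s)&:=\mathbb{E}_\pi[G(\sigma)\mid s_0=s].\label{eqn:value}
\end{align}

\section{Problem Formulation and main result}

This section describes the update, the obstacle at $\gamma=1$, and the theorem to be proved.

\subsection{Bellman equation and dynamic programming}

Define the nonnegative matrix
\begin{align}
H(s,s'):=\Gamma(s)P_\pi(s,s'),\qquad s,s'\in S.
\end{align}
Unlike the matrix of the same name in~\cite{xuanwang}, it is indexed by all states.
The Bellman equation is $U=R+HU$, and dynamic programming is the iteration
\begin{align}\label{eqn:update}
U_{(0)}=\mathbb{O},\qquad U_{(k+1)}=R+HU_{(k)}.
\end{align}

\subsection{The question of convergence}

If $\gamma=1$ and a rejecting BSCC exists, then $H$ restricted to that BSCC is stochastic, so $H$ has the eigenvalue $1$.
No power of $H$ is then a contraction in any norm on $\mathbb{R}^S$.

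\begin{quote}
\textbf{Problem Formulation:}
Bound the error of the iteration~\eqref{eqn:update} directly from the definition of $V$, without modifying the chain and without a uniqueness theorem for the Bellman equation.
\end{quote}

\subsection{Overview on main result}

\begin{theorem}\label{thm:main}
For every MDP $\mathcal{M}$ with the reward~\eqref{eqn:surrogate}, every memoryless policy $\pi$ and every $k\ge0$, the iterates~\eqref{eqn:update} satisfy the following.
\begin{itemize}
\item If $\gamma<1$, then
\begin{align}\label{eqn:discounted}
\Vert U_{(k)}-V\Vert_\infty\le\gamma^k\Vert V\Vert_\infty.
\end{align}
\item If $\gamma=1$, put $\delta:=(1-\gamma_B)\varepsilon^{n'}$ and $N:=n'+1$. Then
\begin{align}\label{eqn:relative}
\mathbb{O}\le V-U_{(k)}\le(1-\delta)^{\floor{k/N}}\,V,
\end{align}
and in particular
\begin{align}\label{eqn:undiscounted}
\Vert U_{(k)}-V\Vert_\infty\le(1-\delta)^{\floor{k/N}}\Vert V\Vert_\infty.
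\end{align}
\end{itemize}
In both cases $U_{(k)}\to V$.
\end{theorem}

The bounds~\eqref{eqn:discounted} and~\eqref{eqn:undiscounted} are exactly~\cite[Theorem~1]{xuanwang}.
The bound~\eqref{eqn:relative} is stronger, since it compares the error at each state with the value of that state.
The link to LTL is the limit in the discount factor studied in~\cite{bozkurt}.

\begin{corollary}
If $\gamma=1$, then for every $s\in S$,
\begin{align*}
\lim_{\gamma_B\to1^-}\ \lim_{k\to\infty}U_{(k)}(s)=\mathbb{P}_\pi(s,B).
\end{align*}
\end{corollary}

Indeed, the inner limit is $V(s)$.
A path with infinitely many visits to $B$ has return $1$, and a path with $\nu<\infty$ visits has return $1-\gamma_B^{\nu}$, which tends to $0$.
Bounded convergence gives the outer limit.

\section{Collected value and proof of the main result}

This section contains the entire proof.
First, we write the error as the tail of a series.
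Then, we show that $N$ updates collect a fraction $\delta$ of the value, and we iterate this inequality.

\subsection{Dynamic programming as a partial sum}

The $j$th visit to $B$ contributes at most $(1-\gamma_B)\gamma_B^{j-1}$ to the return, and these numbers sum to $1$.
Hence $\mathbb{O}\le V\le\mathbb{I}$.

The expectation of the $i$th term of~\eqref{eqn:return} is
\begin{align}\label{eqn:paths}
\sum_{s_1,\dots,s_i}R(s_i)\prod_{j=0}^{i-1}H(s_j,s_{j+1})=(H^iR)(s_0).
\end{align}
All terms are nonnegative, so $V=\sum_{i\ge0}H^iR$.
Unrolling~\eqref{eqn:update} gives $U_{(k)}=\sum_{i<k}H^iR$.
Thus $U_{(k)}$ is nonnegative and nondecreasing in $k$, and
\begin{align}\label{eqn:tail}
V-U_{(k)}=H^kV\ge\mathbb{O}.
\end{align}

\subsection{Value collected by the first $N$ updates}

\begin{lemma}\label{lem:fraction}
If $\gamma=1$, then $U_{(N)}\ge\delta V$.
\end{lemma}

\begin{proof}
If $B$ is unreachable from $s$, then $V(s)=0$ and the inequality holds at $s$.
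Otherwise, let $s=s_0,\dots,s_d$ be a shortest path to $B$, where $d=0$ if $s\in B$.
By minimality, $s_0,\dots,s_{d-1}$ are distinct and rejecting.
They can reach $B$, so none lies in a rejecting BSCC.
Hence $d\le n'<N$, and $H(s_j,s_{j+1})=P_\pi(s_j,s_{j+1})\ge\varepsilon$ for $j<d$.
Keeping only this path in~\eqref{eqn:paths}, we get
\begin{align*}
U_{(N)}(s)\ge(H^dR)(s)\ge(1-\gamma_B)\varepsilon^d\ge\delta\ge\delta V(s).
\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $\gamma<1$, row $s$ of $H$ sums to $\Gamma(s)\le\gamma$, so~\eqref{eqn:tail} gives~\eqref{eqn:discounted}.

If $\gamma=1$, then~\eqref{eqn:tail} and Lemma~\ref{lem:fraction} give
\begin{align}\label{eqn:key}
H^NV=V-U_{(N)}\le(1-\delta)V.
\end{align}
Multiplication by the nonnegative matrix $H^N$ preserves inequalities, so~\eqref{eqn:key} can be applied $q:=\floor{k/N}$ times.
Since $k\ge qN$,
\begin{align*}
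\mathbb{O}\le V-U_{(k)}\le V-U_{(qN)}=H^{qN}V\le(1-\delta)^qV.
\end{align*}
This is~\eqref{eqn:relative}, and taking norms gives~\eqref{eqn:undiscounted}.
{\hfill $\blacksquare$}

\begin{remark}
Three stages of the proof in~\cite{xuanwang} are no longer needed.
The first is the deletion of the rejecting BSCCs, which is justified there by the uniqueness theorem of~\cite{unique}.
The second is the separate treatment of recurrent and transient states in~\cite[Lemma~2]{xuanwang}.
The third is the comparison of discounted and undiscounted matrix powers in~\cite[Lemma~3]{xuanwang}, which splits each row sum according to whether $B$ is visited.
A reduction to stochastic shortest paths~\cite{ndp} can replace the third stage, but it requires an auxiliary terminating chain and a check that the reduction preserves the iterates and the value.
Here only the short path remains, and the equality in~\eqref{eqn:key} does the rest.
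\end{remark}

\begin{remark}
The number $n'$ enters only through $d\le n'$.
Theorem~\ref{thm:main} therefore also holds with $n'$ replaced by the largest finite distance from a state to $B$, when $B\ne\emptyset$.
\end{remark}

\section{Case Study}

This section illustrates the proof on two chains with $\gamma=1$.

The first adds a rejecting trap $s_d$ to the three-state example of~\cite{xuanwang}.
The only accepting state is $s_a$.
With the states ordered as $s_a,s_b,s_c,s_d$ and with $0<p\le1/2$,
\begin{align*}
H=\begin{bmatrix}
0&\gamma_B&0&0\\
1&0&0&0\\
0&p&0&1-p\\
0&0&0&1
\end{bmatrix},\qquad
V=\begin{bmatrix}1\\1\\p\\0\end{bmatrix}.
\end{align*}
Here $n'=2$ and $\varepsilon=p$, so $N=3$ and $\delta=(1-\gamma_B)p^2$.
The trap makes $\Vert H^k\Vert_\infty=1$ for every $k$.
Nevertheless, three updates give
\begin{align*}
U_{(3)}=(1-\gamma_B)\begin{bmatrix}1+\gamma_B\\1\\p\\0\end{bmatrix},\qquad
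H^3V=\begin{bmatrix}\gamma_B^2\\\gamma_B\\\gamma_Bp\\0\end{bmatrix}.
\end{align*}
Thus $H^3V\le\gamma_BV\le(1-\delta)V$, in agreement with~\eqref{eqn:key}.
At the trap this reads $0\le0$, which is why the trap need not be deleted.

The second chain is a deterministic cycle with one accepting state and $n'$ rejecting states.
Here $\varepsilon=1$, $1-\delta=\gamma_B$ and $V=\mathbb{I}$.
By~\eqref{eqn:tail}, the error at a state is $\gamma_B^{\nu}$, where $\nu$ counts the visits to $B$ at times $0,\dots,k-1$.
From the state at distance $n'$ from $B$ we have $\nu=\floor{k/(n'+1)}$.
Hence~\eqref{eqn:undiscounted} holds with equality for every $k$ on this chain.

\section{Conclusion and future work}

This work derives the convergence guarantee of Xuan and Wang from the single inequality $U_{(N)}\ge\delta V$.
The derivation keeps their constants, runs on the unmodified chain, and bounds the relative error at each state.

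The identity~\eqref{eqn:tail} relies on exact updates started at zero.
We have not addressed sampled updates.
It would be interesting to know whether comparison with $V$ also shortens the analysis of temporal-difference learning and Q-learning for this reward.

\end{document}
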